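# How Many Neighbors Does EmbedOR Need? Sharp Thresholds for Positive-Curvature Paths in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The EmbedOR metric keeps a cluster together by routing through edges of nonnegative Ollivier-Ricci curvature. Such routes are known to exist when each point is adjacent to a constant fraction of the sample, but the algorithm is run with 15 neighbors. We determine how many neighbors are needed as the intrinsic dimension $d$ grows. The threshold is
$$k=\Big(\frac{7+\sqrt{37}}{6}+o(1)\Big)^{d/2}.$$
Above it, all pairs in a cluster are joined by positively curved paths of bounded stretch. Below it, almost every point has no edge of nonnegative curvature. This follows from a phase diagram for individual edges, whose curvatures concentrate at $-2$, $-1$ or $0$ with explicit phase boundaries. The diagram also gives two lower thresholds at which the scale of the metric jumps, and the percolation threshold of the nonnegatively curved edges.

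## 1 Introduction

Discrete curvature is used to decide which edges of a nearest neighbor graph can be trusted. Saidi, Hickok, Rieck and Blumberg [1] build their visualization algorithm, EmbedOR, on a shortest-path metric that penalizes negatively curved edges. Their analysis has two halves. Edges between clusters have curvature below $-1/2$, so they become expensive as a penalty exponent $p$ grows. Points within a cluster are joined by paths of nonnegative curvature, so their distances stay bounded for all $p$.

The second half is proved with the connection radius fixed and the sample size $N$ tending to infinity, so degrees are of order $N$. We ask how many neighbors it really requires. The graph itself needs very few: in high dimensions, two nearest neighbors already produce an infinite component [2]. Curvature turns out to need exponentially many, and we find the exact base.

The mechanism is as follows. With $k=\beta^{d/2}$ neighbors inside radius $\epsilon$, the closest neighbor of a typical point lies at squared distance about $\epsilon^2/\beta$. Paths must therefore use edges at least this long. We show that an edge of squared length $s\epsilon^2$ is positively curved when $1/\beta<3(1-s)/(4-s)$, and negatively curved when the inequality is reversed. Setting $s=1/\beta$ gives $3\beta^2-7\beta+1=0$.

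### 1.1 Contributions

1. We find the limiting curvature of an edge, and its sign, in terms of its length and of $k^{1/d}$. The result covers both $k$-NN and $\epsilon$-radius graphs.
2. We deduce sharp thresholds for the EmbedOR metric. For large $d$, the intra-cluster inequality of [1] already holds with $2^d$ neighbors, and $1.23^d$ neighbors suffice to separate clusters.
3. We show that at every exponential degree, almost all edges inside a noiseless cluster have curvature below $-1/2$.
4. We determine the percolation thresholds of curvature-thresholded graphs in $\mathbb R^d$.

### 1.2 Related Work

The closest results are those of [1] and its predecessor [3], which bound the same curvature through neighborhood overlap in fixed dimension. In our regime the relevant overlaps are exponentially small, so those bounds do not decide the sign. Convergence of graph curvature to Ricci curvature is proved in [4, 5, 6], also in fixed dimension, for transport costs that approximate geodesic distance.

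Plateaus of curvature are known for Erdős–Rényi graphs [7, 8], and we borrow from [8] the use of matchings and Hall's condition. In a geometric graph the candidate edges of a matching are dependent, and the sign is decided by an exponentially rare part of the neighborhood.

Liu, Mohanty, Schramm and Yang [9] prove spectral expansion for random geometric graphs with exponentially many vertices. We need vertex expansion between two different balls, which we derive from a Brunn–Minkowski argument of the kind in [10]. Our cap and lens estimates are of a type standard in lattice sieving [11].

## 2 Preliminaries

### 2.1 Nearest Neighbor Graphs

The $\epsilon$-radius graph joins points at distance at most $\epsilon$. The $k$-NN graph joins two points if either is among the $k$ closest to the other. We write $d_G$ for hop distance and $d_{\mathcal M}$ for geodesic distance on a manifold $\mathcal M$.

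### 2.2 Ollivier-Ricci Curvature

We use the version of Ollivier's curvature [12] adopted in [1]. For an edge $(x,y)$, let $\mu_x$ be uniform on the neighbors of $x$ other than $y$, and define $\mu_y$ likewise. Then
$$\kappa(x,y)=1-W(\mu_x,\mu_y)\in[-2,1],$$
where $W$ is the 1-Wasserstein distance for $d_G$.

### 2.3 The EmbedOR Metric

For $p>0$, the energy of [1] can be written as
$$\mathcal E(\kappa;p)=1+\Big(\frac{\log(3/(\kappa+2))}{\log(3/2)}\Big)^p .$$
It decreases in $\kappa$. It is at most $2$ when $\kappa\ge0$, and it tends to infinity with $p$ when $\kappa<0$. The metric $\Delta^{\mathcal E}$ is the shortest-path metric for the weights $\frac17\|x-y\|\,\mathcal E(\kappa(x,y);p)$.

## 3 Theoretical Results

### 3.1 Setting and assumptions

All limits are as $d\to\infty$. Let $\mathcal M=\mathcal M_d$ be a compact $d$-dimensional submanifold of Euclidean space, and let $X$ consist of $N$ independent uniform points on it. Suppose that
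$$k^{2/d}\to\beta\in(1,\infty),\qquad\text{and put }\alpha=1/\beta .$$
Let $\epsilon$ be the radius of a $d$-dimensional ball of volume $k\operatorname{Vol}(\mathcal M)/N$. Let $G$ be either the $k$-NN graph or the $\epsilon$-radius graph of $X$.

**Assumption 1.**

(i) $\log\log N=o(d)$.

(ii) For every $x\in\mathcal M$ there is a chart $\mathcal M\cap B(x,2d\epsilon)\to\mathbb R^d$ that sends $x$ to $0$, covers $B(0,d\epsilon)$, and changes distances by factors within $1\pm d^{-3}$.

Part (ii) says that $\mathcal M$ is nearly flat at the scale of the graph. It holds on any smooth closed manifold once $\epsilon$ is small enough, and on the unit sphere when $N\ge d^{3d}$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $\exp(-e^{cd})$ for some $c>0$ and all large $d$.

### 3.2 The curvature of an edge

**Definition 1 (Threshold curves).** For $s\in[0,1]$, let
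$$\psi_1(s)=\max_{r>0}\Big\{r-\frac{(r^2+s/4)^2}{4r}\Big\},\qquad \psi_2(s)=\frac{(1-s)(3+s)}4,\qquad \psi_3(s)=\frac{3(1-s)}{4-s}.$$

These functions are continuous and decreasing, and $\psi_1\ge\psi_2\ge\psi_3$. For the first inequality, take $r=1$.

**Theorem 3.1 (Edge curvature).** *Fix $\eta\in(0,1)$. With overwhelming probability, every edge $(x,y)$ satisfies all of the following implications, where $s=\min\{1,\|x-y\|^2/\epsilon^2\}$.*

| $i$ | If $\psi_i(s)\le\alpha-\eta$ and $s\ge\eta$ | If $\psi_i(s)\ge\alpha+\eta$ |
|---|---|---|
| 1 | $\kappa\le-2+\eta$ | $\kappa\ge-1-\eta$ |
| 2 | $\kappa\le-1+\eta$ | $\kappa\ge-\eta$ |
| 3 | $\kappa<0$ | $\kappa>0$ |

*Moreover, $\kappa\le\eta$ whenever $s\ge\eta$.*

The curves $\psi_1$ and $\psi_2$ decide whether most of one neighborhood can be carried to the other in two hops and in one hop. The curve $\psi_3$ compares two exponentially small masses: the common neighbors, and the neighbors of $x$ stranded on the side facing away from $y$.

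**Corollary 3.2 (Typical edges).** *For every $\beta>1$ and $\eta>0$, the fraction of edges with $\kappa>-1+\eta$ tends to zero in probability.*

Positive-curvature paths, when they exist, therefore run through a vanishing fraction of the edges.

### 3.3 The metric

Let $1/\beta_i$ be the unique fixed point of $\psi_i$. Then
$$\beta_1=1.4948\ldots,\qquad \beta_2=1+\frac2{\sqrt3}=2.1547\ldots,\qquad \beta_3=\frac{7+\sqrt{37}}6=2.1804\ldots$$
The corresponding degrees are about $1.223^d$, $1.468^d$ and $1.477^d$.

**Theorem 3.3 (Intra-cluster distances).** *There are $c,C>0$, depending only on $\beta$, with the following property. Fix $\eta\in(0,1)$, and write $\Lambda=\Delta^{\mathcal E}(a,b)/d_{\mathcal M}(a,b)$ for distinct $a,b\in X$ in the same component of $\mathcal M$. With probability tending to one, the following hold simultaneously for all $p>0$.*

| $i$ | If $\beta<\beta_i$: for all but $e^{-cd}N$ points $a$, and all $b$ | If $\beta>\beta_i$: for all $a,b$ |
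|---|---|---|
| 1 | $\Lambda\ge c\,\mathcal E(-2+\eta;p)$ | $\Lambda\le C\,\mathcal E(-1-\eta;p)$ |
| 2 | $\Lambda\ge c\,\mathcal E(-1+\eta;p)$ | $\Lambda\le C\,\mathcal E(-\eta;p)$ |
| 3 | Every edge at $a$ has $\kappa<0$, so $\Lambda\to\infty$ as $p\to\infty$ | $\Lambda\le C$, by a path of positively curved edges |

*If $\beta\ge4$, then $\Delta^{\mathcal E}(a,b)\le d_{\mathcal M}(a,b)$ for all $a,b,p$.*

An intra-cluster bound that is uniform in $p$ thus holds above $\beta_3$ and fails below it. For fixed large $p$, the scale of the metric jumps at $\beta_2$, and it diverges with $d$ below $\beta_1$.

Between $\beta_1$ and $\beta_3$, clusters can still be separated, because bridging edges are more negative yet.

**Corollary 3.4 (Cluster separation).** *Let $\beta>\beta_1$, and let $c_{\mathcal M}$ be the least distance between two components of $\mathcal M$. Add arbitrary edges to $G$ so that each vertex gains at most $\sqrt k$ edges and has at most $k/5$ original neighbors that gain any. Then w.o.p., for all $p>0$,*
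$$\Delta^{\mathcal E}\le C\,\mathcal E(-5/4;p)\,d_{\mathcal M}\ \text{ within components},\qquad \Delta^{\mathcal E}\ge \tfrac17c_{\mathcal M}\,\mathcal E(-3/2;p)\ \text{ between them}.$$
*In particular, for large $p$ every inter-cluster distance exceeds every intra-cluster distance.*

### 3.4 Percolation

The thresholds persist when the sample is infinite.

**Theorem 3.5 (Curvature percolation).** *Consider the unit-radius graph of a homogeneous Poisson process in $\mathbb R^d$ with mean degree $k$, where $k^{2/d}\to\beta\in(1,\infty)$. Fix $\kappa_0$ and keep the edges with $\kappa\ge\kappa_0$. Let $i=1,2,3$ according as $\kappa_0\in(-2,-1)$, $\kappa_0\in(-1,0)$ or $\kappa_0=0$. For all large $d$, almost surely, the kept edges have an infinite component if $\beta>\beta_i$, and have none if $\beta<\beta_i$.*

All proofs are in Appendix A.

## 4 Conclusion

The positive-curvature paths behind EmbedOR appear at about $1.477^d$ neighbors, and cluster separation is already guaranteed above about $1.223^d$. These results identify exponential rates. They do not cover the critical values of $\beta$, and they make no claim about a specific small $d$. Finding the subexponential corrections would turn them into a practical rule for choosing $k$.

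## A Theoretical Results and Proofs

### A.1 Setting and conventions

Rescale so that $\epsilon=1$. Write $f\lesssim g$ if $f\le e^{o(d)}g$, and $f\approx g$ if this holds in both directions. The positive constants $c,C$ do not depend on $d$.

**Probability.** By Assumption 1(i), w.o.p. statements survive a union bound over $N^{O(1)}d^{O(d)}$ events. To prove them we may replace $X$ by a Poisson process of mean size $N$, since conditioning on its size costs a factor $O(\sqrt N)$. By the Mecke formula [13], a statement about all sample points or pairs then follows from a uniform statement about fixed points added to the process.

We use two Chernoff bounds without comment. A Poisson variable of mean $\mu$ is w.o.p. at most $2\mu+e^{cd}$, for any fixed $c>0$. If $\mu$ is exponentially large, the variable is w.o.p. $(1\pm d^{-2})\mu$.

**Charts.** Let $m$ be the multiple of Lebesgue measure that gives the unit ball mass $k$. In a chart, the sample has intensity $(1+O(d^{-2}))m$. An ambient ball of radius $1\pm d^{-2}/2$ about a sample point therefore holds $(1\pm\frac1{2d}+O(d^{-2}))k$ points w.o.p. For either graph, w.o.p. and in every chart,
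$$|u-v|\le1-d^{-2}\ \Longrightarrow\ u,v\text{ are adjacent}\ \Longrightarrow\ |u-v|\le1+d^{-2}.\tag{1}$$
We use no other property of $G$. Call $u,v$ *near* if the last inequality holds. Pulling back segments shows that, on bounded parts of a chart, geodesic and chart distances agree up to a factor $1+o(1)$.

**Volumes.** Write $z=(\xi,z')\in\mathbb R\times\mathbb R^{d-1}$ and $z'=\rho\omega$ with $|\omega|=1$. With $\sigma$ the uniform probability measure on the sphere, we have $dm=e^{o(d)}k\rho^{d-2}\,d\xi\,d\rho\,d\sigma$. A *slice* of a set is its section at fixed $\xi$. A bounded set whose slices lie in balls of squared radius $h$ has mass $\lesssim kh^{(d-1)/2}$.

Uniformly for $\gamma$ in compact subsets of $[0,1)$, spherical caps satisfy
$$\sigma\{\omega:\langle\omega,\omega_0\rangle\ge\gamma\}\approx(1-\gamma^2)^{d/2}.\tag{2}$$
We bound intersections of balls using the identity
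$$|z'-\theta w'|^2=(1-\theta)|z'|^2+\theta|z'-w'|^2-\theta(1-\theta)|w'|^2.\tag{3}$$

**An edge.** Given fixed points $x,y$, take a chart with $x=0$ and $y=(t_d,0)$. In Lemmas A.1–A.4 we assume $t_d\to t\in[0,1]$ and put $s=t^2$.

Let $U,V$ be the supports of $\mu_x,\mu_y$, and let $I=U\cap V$. W.o.p. both $|U|$ and $|V|$ are $(1+o(1))k$. The widest slice of the intersection of the two neighborhood balls has squared radius $1-s/4+o(1)$. Hence w.o.p.
$$|I|=o(k)\ \text{ if }s>0,\qquad |I|\approx k(1-s/4)^{d/2}\ \text{ if }\alpha<1-s/4.\tag{4}$$
Define the *cores*
$$\mathcal U=\{z:|z|\le1-d^{-2},\ |\xi|\le d^{-1/4},\ \rho\ge1-d^{-1/4}\},\qquad \mathcal V=\mathcal U+y.$$
Each has mass $(1-o(1))k$, so w.o.p. they contain all but $o(k)$ points of $U$ and $V$ respectively. They are disjoint if $s>0$.

### A.2 Theorems

We state the lemmas here and prove them in Section A.3. The conclusions of the first five hold w.o.p.

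**Lemma A.1 (Obstructions to one hop).** *Let $s>0$. If $\alpha>\psi_2(s)$, then $\kappa\le-1+o(1)$. If $\alpha>\psi_3(s)$, then $\kappa<0$.*

**Lemma A.2 (Transport in one hop).** *If $\alpha<\psi_2(s)$, then $\kappa\ge-o(1)$. If $\alpha<\psi_3(s)$, then $\kappa>0$.*

**Lemma A.3 (Obstruction to two hops).** *If $s>0$ and $\alpha>\psi_1(s)$, then $\kappa\le-2+o(1)$.*

**Lemma A.4 (Transport in two hops).** *If $\alpha<\psi_1(s)$, then $\kappa\ge-1-o(1)$.*

**Lemma A.5 (Short edges suffice).** *Fix $\tau\in(\sqrt\alpha,1)$. Any $a,b\in X$ in the same component are joined by a path whose edges have length at most $\tau$ and whose total length is at most $C(\beta,\tau)\,d_{\mathcal M}(a,b)$. If $\beta\ge4$ and $\tau=0.84$, one may take $C=3.2$.*

**Lemma A.6 (Long edges are unavoidable).** *Fix $\tau\in(0,\sqrt\alpha)$. There is $c>0$ such that, with probability tending to one, all but $e^{-cd}N$ points $a$ have the following property. In every self-avoiding path from $a$, at least a fraction $c$ of the edges are longer than $\tau$.*

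#### A.2.1 Theorem 3.1 and Corollary 3.2

*Proof.* It suffices to bound the failure probability uniformly over fixed pairs $x,y$. Suppose there were no uniform w.o.p. bound. Then some sequence of pairs, along a subsequence of dimensions, would violate the same implication with probability at least $\exp(-e^{o(d)})$. Pass to a further subsequence on which $t_d$ converges. By continuity of the $\psi_i$, this contradicts one of Lemmas A.1–A.4. The final assertion follows in the same way from $\kappa\le\mu_x(I)$ and (4).

For the corollary, choose $\tau<1$ with $\psi_2(\tau^2)<\alpha$. The expected number of pairs within distance $\tau$ is at most $Nk\tau^d$, while $G$ has $(1+o(1))Nk/2$ edges. Row 2 of the theorem applies to all longer edges. ∎

#### A.2.2 Theorem 3.3

*Proof.* If $\beta>\beta_i$, then $\psi_i(\alpha)>\alpha$. Choose $\tau\in(\sqrt\alpha,1)$ with $\psi_i(\tau^2)>\alpha$. Every edge of length at most $\tau$ satisfies the lower curvature bound in row $i$ of Theorem 3.1. Lemma A.5 now gives the upper bounds on $\Lambda$.

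If $\beta\ge4$, then $\psi_3(0.84^2)>0.26>\alpha$. Therefore $\Lambda\le\frac27\cdot3.2<1$.

If $\beta<\beta_i$, choose $\tau\in(0,\sqrt\alpha)$ with $\psi_i(\tau^2)<\alpha$. The largest curvature $\kappa^+$ among edges longer than $\tau$ satisfies the upper bound in row $i$. Let $a$ be as in Lemma A.6. Applying the lemma to one-edge paths shows that every edge at $a$ is longer than $\tau$. Any path from $a$ to $b$ has at least $d_{\mathcal M}(a,b)/2$ edges, so $\Lambda\ge\frac{c\tau}{14}\mathcal E(\kappa^+;p)$. ∎

#### A.2.3 Corollary 3.4

*Proof.* The added edges can only shorten hop distances, and they change each $\mu_x$ by $O(k^{-1/2})$ in total variation. The curvature of an original edge thus falls by at most $o(1)$. The preceding proof then gives the first bound.

For the second bound we adapt the bridging-edge argument of [1]. Call a vertex *touched* if it gains an edge. Let $(x,y)$ join two components. On the component of $x$, set $f=0$ at untouched vertices and $f=1$ at touched ones. Elsewhere, set $f=2$ at touched vertices and $f=3$ at untouched ones. This function is 1-Lipschitz for the hop distance, so
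$$W\ge\int f\,d\mu_y-\int f\,d\mu_x\ge\tfrac{14}5-\tfrac15-o(1).$$
Hence $\kappa(x,y)<-3/2$. Every path between components uses such an edge, and that edge has length at least $c_{\mathcal M}$. ∎

#### A.2.4 Theorem 3.5

*Proof.* Our local estimates concern only bounded parts of a chart, so they apply in $\mathbb R^d$. The curvature of an edge is determined by the points within distance $2$ of its ends. Choose $\tau$ as in Section A.2.2.

Suppose $\beta>\beta_i$, and take $R$ from the proof of Lemma A.5. Call $z\in\mathbb Z^2\times\{0\}$ *good* if $B(z,1)$ contains a sample point and the kept edges inside $B(z,R-d^{-2})$ connect all sample points of that ball. By that proof and Theorem 3.1, each site is good w.o.p. The range of dependence does not grow with $d$. By [14], a finite-range dependent field on $\mathbb Z^2$ with marginals close enough to one dominates supercritical site percolation. The good sites therefore percolate, and so do the kept edges.

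Suppose $\beta<\beta_i$. For a large fixed integer $\ell$, let $Z$ be a maximal $\ell$-separated subset of $\mathbb R^d$. Call $z\in Z$ *bad* if a self-avoiding path of $\ell$ kept edges starts in $B(z,\ell)$. This event depends only on the process in $B(z,3\ell)$. W.o.p. all kept edges in $B(z,2\ell)$ have length at most $\tau$. Since $\sqrt\beta\,\tau<1$, for large $\ell$ we get
$$\mathbb P[z\text{ is bad}]\le k\ell^d(k\tau^d)^\ell+\exp(-e^{cd})\le30^{-d}.$$

An infinite kept path yields a sequence of bad sites that tends to infinity with steps of length at most $3\ell$. Let $z_1$ be its first term, and let $z_{j+1}$ be the term following its last visit to $B(z_j,6\ell)$. The $z_j$ are pairwise more than $6\ell$ apart, and $|z_{j+1}-z_j|\le9\ell$.

Sites this far apart are bad independently. By volume comparison, each site has at most $19^d$ possible successors. The probability of such a sequence of length $n$ from a given site is at most $(19/30)^{dn}$, which tends to zero. ∎

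### A.3 Lemmata

#### A.3.1 Obstructions to one hop

*Proof of Lemma A.1.* Suppose $\alpha>\psi_2(s)$. If $u\in\mathcal U$ and $v\in\mathcal V$ are near, then $|u'-v'|^2\le1-s+o(1)$. Taking $\theta=(1+s)/2$ in (3) gives
$$|v'-\theta u'|^2\le1-\theta^2+o(1)=\psi_2(s)+o(1).$$
The part of $\mathcal V$ near a given $u$ thus has mass at most $e^{-cd}$. Condition on the sample in $\mathcal U$, which is disjoint from $\mathcal V$. We obtain, w.o.p.,
$$\text{only }o(k)\text{ sample points of }\mathcal V\text{ are near a sample point of }\mathcal U.\tag{5}$$
Every coupling therefore moves mass $1-o(1)$ by at least two hops.

Now suppose $\alpha>\psi_3(s)$. By the first part we may assume $\alpha\le\psi_2(s)<1-s/4$. Fix a small $\zeta>0$ and put $b=t/2-\zeta$. Let $A\subset U$ be the set of sample points in
$$\{z:|z|\le1-d^{-2},\ |\xi+b|\le1/d,\ \rho^2\ge1-b^2-d^{-1/4}\}.$$
Then $|A|\approx k(1-b^2)^{d/2}$, which is exponentially large. Both $I$ and $V\cap\{\xi<t/2\}$ have size $\lesssim k(1-s/4)^{d/2}$, and so both have size $o(|A|)$.

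Let $u\in A$, and let $v$ be near both $u$ and $y$, with $\xi(v)=t/2+h$ and $h\ge0$. Up to errors $O(\zeta)+o(1)$,
$$|u'|^2=1-s/4,\qquad |v'|^2\le1-s/4+th,\qquad |v'-u'|^2\le1-s-2th.$$
Apply (3) with $\theta=(2+s)/(4-s)\in[\frac12,1]$. The terms in $h$ sum to $(1-3\theta)th\le0$, so
$$|v'-\theta u'|^2\le(1-\theta)^2(1-s/4)+\theta(1-s)+O(\zeta)+o(1)=\psi_3(s)+O(\zeta)+o(1).$$
For small $\zeta$, the set of such $v$ has mass at most $e^{-cd}$ for each $u$. Conditioning on $A$, we conclude that w.o.p. only $o(|A|)$ points of $V$ are within one hop of $A$.

In any coupling, mass at least $(1-o(1))\mu_x(A)$ therefore travels two or more hops. The mass that stays in place is at most $\mu_x(I)=o(\mu_x(A))$. Hence $W>1$. ∎

#### A.3.2 Expansion

To prove that curvature is positive, we must leave less mass unmatched than the exponentially small overlap. The next lemma provides this precision by controlling all subsets at once.

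**Lemma A.7 (Expansion).** *Fix $R\ge1$ and $\eta\in(0,1)$. Let $B$ be a ball of radius $R-d^{-2}$ and $D$ a Borel set, both within bounded distance of the origin. Suppose each $u\in D$ is measurably assigned a compact patch $P(u)$ in the $o(1)$-neighborhood of $B$, and that uniformly in $u\in D$ and $v\in\mathbb R^d$,*
$$m(P(u))\gtrsim1,\qquad m\{u\in D:\operatorname{dist}(v,P(u))\le1/d\}\lesssim1.$$
*Let $Q(A)$ be the part of $B$ within distance $\eta$ of $\bigcup_{u\in A}P(u)$. There is $c=c(R,\eta)>0$ such that w.o.p., for every $A\subset X\cap D$,*
$$|X\cap Q(A)|\ge\min\{e^{cd}|A|,\ 0.9\,m(B)\}.$$

*Proof.* Let $\nu$ be normalized volume on the unit ball $B_1$, and put $\zeta=\eta/(2R)$. For compact $S\subset B_1$, let $S_\zeta$ be its $\zeta$-neighborhood in $B_1$. Convexity and the parallelogram law give
$$(1-\tfrac\zeta2)S+\tfrac\zeta2B_1\subset S_\zeta,\qquad \tfrac12S+\tfrac12(B_1\setminus S_\zeta)\subset\sqrt{1-\zeta^2/4}\,B_1.$$
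By Brunn–Minkowski, $\nu(S_\zeta)\ge\nu(S)^{1-\zeta/2}$ and $\nu(S)(1-\nu(S_\zeta))\le e^{-\zeta^2d/4}$. Use the first inequality when $\nu(S)\le e^{-\zeta^2d/8}$, and the second otherwise. With $c_0=\zeta^3/16$, this gives
$$\nu(S_\zeta)\ge\min\{e^{c_0d}\nu(S),\ 1-e^{-c_0d}\}.\tag{6}$$

Apply the second hypothesis at each point of a $1/d$-net of size $d^{O(d)}$. W.o.p. no point of space lies in more than $e^{c_0d/4}$ patches of sample points. The union of the patches of any $A\subset X\cap D$ then has mass $\gtrsim e^{-c_0d/4}|A|$.

Contract this union into $B$ by a factor $1-o(1)$. This moves points by $o(1)$ and costs a factor $e^{o(d)}$ in mass. By (6),
$$m(Q(A))\ge M_{|A|},\qquad\text{where }M_j=\min\{e^{c_0d/2}j,\ 0.99\,m(B)\}.\tag{7}$$

Let $1\le j\le j_0=\lceil e^{-c_0d/2}m(B)\rceil$. Consider the $j$-subsets $A\subset X\cap D$ that satisfy (7) but have $|X\cap Q(A)|<0.95M_j$. By the multivariate Mecke formula and a Chernoff bound, their expected number is at most
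$$(2m(D))^j\,e^{-cM_j}.$$
Here $m(D)\le e^{Cd}$, while $M_j/j$ is exponentially large, uniformly for $j\le j_0$. Summing over $j$ shows that w.o.p. no such subset exists. Any larger set contains a $j_0$-subset, and $0.95M_{j_0}>0.9\,m(B)$. ∎

Our patches will be thin spherical caps. On a sphere of radius $\rho>\sqrt\alpha$, the angle $\arcsin(\sqrt\alpha/\rho)$ subtends a chord of length $\chi(\rho)$, where
$$\chi(\rho)^2=\frac{2\alpha}{1+\sqrt{1-\alpha/\rho^2}}.$$
The function $\chi$ decreases to $\sqrt\alpha$, and it satisfies $\chi^2(1-\chi^2/(4\rho^2))=\alpha$. The left side increases in $\chi^2$ on $[0,2\rho^2]$. Thus, for $\rho^2\ge\frac12$,
$$\alpha<(1-s)\Big(1-\frac{1-s}{4\rho^2}\Big)\quad\Longrightarrow\quad \rho^2>\alpha\ \text{ and }\ s+\chi(\rho)^2<1.\tag{8}$$

#### A.3.3 Transport in one hop

*Proof of Lemma A.2.* The upper bound on $\alpha$ in (8) equals $\psi_2(s)$ at $\rho=1$, and equals $\psi_3(s)$ at $\rho^2=1-s/4$. If $\alpha<\psi_2(s)$, we can therefore fix $\rho_0\in(\sqrt\alpha,1)$ with $s+\chi(\rho_0)^2<1$. If $\alpha<\psi_3(s)$, we can also require $\rho_0^2<1-s/4$.

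Call a point *regular* if $\rho\ge\rho_0$. Let $\delta$ be the total $(\mu_x+\mu_y)$-mass of irregular points. W.o.p., $\delta\lesssim\rho_0^d$.

For each regular $u=(\xi,\rho\omega)$ near $x$, define
$$P(u)=\big\{(\tilde\xi,\tilde\rho\tilde\omega):\ |\tilde\xi-\xi-t_d|\le\tfrac1d,\ \ |\tilde\rho-\rho|\le\tfrac1d,\ \ \angle(\omega,\tilde\omega)\le\arcsin(\sqrt\alpha/\rho)\big\}.$$
By (2), $m(P(u))\approx k\rho^d(\sqrt\alpha/\rho)^d\approx1$. The points whose patches come within $1/d$ of a given $v$ lie in a set of the same shape, with tolerances enlarged by $O(1/d)$. That set has mass $\lesssim1$.

Moreover, $P(u)$ lies within $1+o(1)$ of $y$, and within $(s+\chi(\rho_0)^2)^{1/2}+o(1)$ of $u$. Apply Lemma A.7 to $B(y,1-d^{-2})$ with a small $\eta$. Writing $\Gamma(A)=\{v\in V:d_G(v,A)\le1\}$, we obtain
$$|\Gamma(A)|\ge\min\{2|A|,\ 0.8k\}\quad\text{for every set }A\subset U\text{ of regular points}.\tag{9}$$
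The same holds with $x$ and $y$ exchanged.

Leave mass $1/(4k)$ in place at each common neighbor, and put $\iota=|I|/(4k)$. The remaining measures $\mu'_x,\mu'_y$ have total mass $1-\iota$. Their atoms, at all points of $U$ and $V$ respectively, lie between $0.7/k$ and $1.1/k$. By max-flow min-cut, the mass that cannot be transported at cost at most one equals
$$\max\{\mu'_x(A)+\mu'_y(A')\}-(1-\iota),\tag{10}$$
where the maximum is over $A\subset U$ and $A'\subset V$ with $d_G(A,A')\ge2$.

Deleting the irregular points from $A$ and $A'$ loses at most $\delta$. Suppose then that both sets are regular and, by symmetry, that $|A|\le|A'|$. The sets $\Gamma(A)$ and $A'$ are disjoint. If $|\Gamma(A)|\ge0.8k$, then $|A|\le|A'|\le0.3k$. So in either case of (9) we have $|\Gamma(A)|\ge2|A|$, and
$$\mu'_x(A)\le\mu'_y(\Gamma(A))\le1-\iota-\mu'_y(A').$$

Thus (10) is at most $\delta$. The leftover mass travels at most three hops, so $W\le1-\iota+2\delta$ and
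$$\kappa\ge\iota-2\delta.$$
This is always at least $-o(1)$. If $\rho_0^2<1-s/4$, then (4) gives $\delta=o(\iota)$, and so $\kappa>0$. ∎

#### A.3.4 Two hops

Put $q=s/4$, and let $r$ attain the maximum that defines $\psi_1(s)$. The function being maximized is concave, and its derivative vanishes when $3r^4-(4-2q)r^2-q^2=0$. It follows that $1<r^2\le4/3$. Set
$$\gamma=\frac{r^2+q}{2r},\qquad \theta=\frac\gamma r\in\Big[\frac12,\frac58\Big],\qquad g(\rho)=1-\theta q-\theta(1-\theta)\rho^2.$$
The equation for $r$ is equivalent to $1-\theta q=3\theta(1-\theta)r^2$, and direct substitution gives $g(r)=1-\gamma^2$. Therefore
$$\max_{\rho\ge0}\rho\,g(\rho)=r(1-\gamma^2)=\psi_1(s).\tag{11}$$
Also $1-\gamma^2=\frac23(1-\theta q)\ge\frac9{16}$, so
$$1-\gamma^4>0.8>\frac4{3\sqrt3}=\psi_1(0)\ge\psi_1(s).\tag{12}$$

*Proof of Lemma A.3.* We show that deleting $o(k)$ endpoints destroys every two-hop path between the cores. Since $s>0$, neither $x$ nor $y$ is the midpoint of such a path.

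For $w=(\xi,\rho\omega)$, let $D_1(w)$ and $D_2(w)$ be the masses of the parts of $\mathcal U$ and $\mathcal V$ near $w$. By (3), the slices of these parts lie in balls whose squared radii are, up to $o(1)$,
$$1-\theta\xi^2-\theta(1-\theta)\rho^2\qquad\text{and}\qquad1-\theta(t-\xi)^2-\theta(1-\theta)\rho^2.$$
Their average is at most $g(\rho)$, so $D_1D_2\lesssim k^2(g(\rho)+o(1))_+^{d-1}$. By (11),
$$\int D_1D_2\,dm\lesssim k^3\psi_1(s)^d\approx k\,(\psi_1(s)/\alpha)^d.$$
We also have $g\le1-\theta q<1$. Hence there is $c>0$ such that $K=ke^{-cd}\ge1$ and
$$\int D_1D_2\,dm\le K,\qquad \sup_w\min(D_1,D_2)\le K.$$

Put $L=e^{cd/4}$. W.o.p. each sample point $w$ is near at most $L\max(1,D_j(w))$ other sample points of the $j$-th core. Call $w$ *heavy* if $D_1(w),D_2(w)\ge1$, and *light* otherwise.

For each heavy sample point, delete the points near it in the core with the smaller $D_j$. Let $S$ be the sum of $\min(D_1,D_2)$ over heavy sample points. Its terms are at most $K$. Its mean is at most $2K$, because $\min(D_1,D_2)\le D_1D_2$ at heavy points. The Poisson exponential formula gives $\mathbb E e^{S/K}\le e^4$, so $S\le LK$ w.o.p. This step deletes at most $L^2K=o(k)$ points.

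Next consider triples $(u,w,v)$ of distinct sample points with $u\in\mathcal U$, $v\in\mathcal V$, and $w$ light and near both. The probability that there are $j$ disjoint such triples is at most $(2K)^j/j!$. So w.o.p. a maximal disjoint family has at most $LK$ members.

Delete each vertex of this family. If the vertex is light, also delete the at most $L$ points near it in a core with $D_j<1$. Every triple meets the family at an endpoint or at its midpoint, and in both cases it loses an endpoint. This step deletes at most $3(L+1)LK=o(k)$ points.

Finally, $\alpha>\psi_2(s)$, so by (5) another $o(k)$ deletions remove all edges between the cores. The surviving points of the two cores are at hop distance $3$ in $G$. Hence $W\ge3-o(1)$. ∎

*Proof of Lemma A.4.* By (11) and (12), we can fix $\bar\gamma>\gamma$ with
$$\alpha<r(1-\bar\gamma^2)\qquad\text{and}\qquad\alpha<1-\bar\gamma^4.\tag{13}$$
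Let $\mathcal H=\{|\xi-t/2|\le1/d,\ |\rho-r|\le1/d\}$. Say that a point $u$ of either core is *linked* to $w\in\mathcal H$ if $\langle\omega_u,\omega_w\rangle\ge\bar\gamma$. Linked points are adjacent, since
$$|u-w|^2\le q+1+r^2-2r\bar\gamma+o(1)=1-2r(\bar\gamma-\gamma)+o(1).$$

Fix a small $\zeta>0$ and let $L=\lceil e^{\zeta d}\rceil$. Thin the sample to intensity $(1-1/d)m$, and color it independently and uniformly by $\mathbb Z/3L\mathbb Z$. For a color $i$, take the points of color $i$ in $\mathcal U$, of color $i+1$ in $\mathcal H$, and of color $i+2$ in $\mathcal V$. These are independent Poisson processes with uniform directions. Their mean sizes are $n,n',n$, where $n=(1-o(1))k/(3L)$ and $n'\approx nr^d$.

Call a triple $(u,w,v)$ from these processes *admissible* if $u$ and $v$ are linked to $w$ and $\langle\omega_u,\omega_v\rangle\le\bar\gamma^2+\zeta$. A single link has probability $\pi\approx(1-\bar\gamma^2)^{d/2}$. Given both links, the inner products with $\omega_w$ tend to $\bar\gamma$ in probability, by (2). The components orthogonal to $\omega_w$ have independent uniform directions. Thus $\langle\omega_u,\omega_v\rangle\to\bar\gamma^2$ in probability, and a triple is admissible with probability $(1-o(1))\pi^2$.

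For fixed $u$ and $v$, admissibility requires $\langle\omega_w,\omega_u+\omega_v\rangle\ge2\bar\gamma$ and $|\omega_u+\omega_v|^2\le2(1+\bar\gamma^2+\zeta)$. By (2), its probability over $w$ is at most some
$$\pi'\approx\Big(1-\frac{2\bar\gamma^2}{1+\bar\gamma^2+\zeta}\Big)^{d/2}.$$

Let $T_u$ count the admissible triples that begin at a fixed $u$, and define $T_v$ likewise. By rotational symmetry, both have the same mean $T=(1-o(1))nn'\pi^2$, wherever the point lies. Counting pairs of triples that share both $w$ and $v$, only $w$, or only $v$, we find
$$\frac{\operatorname{Var}T_u}{T^2}\le\frac1T+\frac{n\pi}T+\frac{n'\pi'}T.$$
As $d\to\infty$ and then $\zeta\to0$, the $(2/d)$-th powers of these three terms tend to
$$\frac{\alpha^2}{r^2(1-\bar\gamma^2)^2},\qquad\frac{\alpha}{r^2(1-\bar\gamma^2)},\qquad\frac{\alpha}{1-\bar\gamma^4}.$$
All three are below one, by (13) and $r>1$. For small $\zeta$ we therefore have $\mathbb E|T_u-T|=o(T)$, and the same holds for $T_v$.

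Give each admissible triple the weight $1/\max(T,T_u,T_v)$. Each endpoint then carries weight at most one. The total weight $Z_i$ satisfies
$$TZ_i\ge\#\{\text{admissible triples}\}-\sum_u(T_u-T)_+-\sum_v(T_v-T)_+,$$
so $\mathbb EZ_i\ge(1-o(1))n$. Since $Z_i$ is at most a Poisson variable of mean $n$, the same lower bound holds for $\mathbb E\min(Z_i,2n)$.

Within each residue class of $i$ modulo $3$, the $L$ variables $Z_i$ are independent. Hoeffding's inequality gives $\sum_iZ_i\ge(1-o(1))k$ w.o.p. Dividing all weights by $\max(|U|,|V|)$ yields a partial coupling of mass $1-o(1)$ that uses at most two hops. Hence $W\le2+o(1)$. ∎

#### A.3.5 Paths

*Proof of Lemma A.5.* Fix $R\ge4$ with $\chi(R/2)<\tau$. In a chart at a fixed point, let $B=D=B(0,R-d^{-2})$. For $|u|<R/2$, put $P(u)=B(u,\sqrt\alpha)$. For the other points of $B$, put
$$P(u)=\big\{v:\ \big||v|-|u|\big|\le1/d,\ \ \angle(u,v)\le\arcsin(\sqrt\alpha/|u|)\big\}.$$
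The hypotheses of Lemma A.7 hold as in Section A.3.3, and $P(u)$ lies within $\chi(R/2)+o(1)$ of $u$.

Take $\eta$ small and start from any sample point of $B$. Each step of length at most $\tau$ multiplies the number of reachable points by $e^{cd}$, until it exceeds half the sample in $B$. Since $m(B)\le e^{Cd}$, any two sample points of $B$ are joined inside $B$ in $O(1)$ steps. W.o.p. the center is also one step from a sample point of $B$. Thus w.o.p. all pairs of $X$ at distance at most $3$ are joined in $O(1)$ steps.

Suppose $d_{\mathcal M}(u,b)>3$, and let $z$ lie at distance $2$ from $u$ along a minimizing geodesic to $b$. W.o.p. some sample point $v$ has $d_{\mathcal M}(v,z)\le1$. Then $\|u-v\|\le3$ and $d_{\mathcal M}(v,b)\le d_{\mathcal M}(u,b)-1$. This holds simultaneously for all pairs $u,b\in X$.

Iterating joins $a$ to $b$ in $O(1+d_{\mathcal M}(a,b))$ steps. This proves the claim when $d_{\mathcal M}(a,b)>\tau$. Otherwise the single edge $(a,b)$ suffices.

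Now let $\beta\ge4$. Whenever $d_{\mathcal M}(u,b)>0.83$, place $z$ at distance $0.83$ from $u$ instead. In a chart, the widest slice of $B(u,0.83)\cap B(z,0.55)$ perpendicular to $z-u$ has squared radius
$$0.55^2\Big(1-\frac{0.55^2}{4\cdot0.83^2}\Big)+o(1)>0.26>\alpha.$$
So w.o.p. this lens contains a sample point. Moving there costs length at most $0.84$ and reduces the distance to $b$ by at least $0.27$. Once that distance is at most $0.83$, we step directly to $b$. The claim follows because $0.84/0.27<3.2$. ∎

*Proof of Lemma A.6.* We work with the i.i.d. sample. Given any point, a new sample point lies within distance $1+2d^{-2}$ with probability at most $2k/N$. It lies within distance $\tau$ with probability at most $2k\tau^d/N$.

Choose $c>0$ with $\sqrt\beta\,\tau^{1-c}<1$. Consider self-avoiding sequences of $n$ steps from a given sample point, in which every step has length at most $1+2d^{-2}$ and fewer than $cn$ steps are longer than $\tau$. Their expected number is at most
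$$2^n(2k)^n\tau^{d(1-c)n}\le e^{-c'dn}$$
for some $c'>0$. By (1), w.o.p. these sequences include every path of $G$ that violates the claim. Sum over $n\ge1$, apply Markov's inequality to the number of exceptional starting points, and decrease $c$ if necessary. ∎
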